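# Tail Risk of All Lipschitz Trading Strategies: $T\exp(\Theta(\varepsilon^{-2}))$ Scenarios Are Necessary and Sufficient in a Brownian Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail-GAN judges a scenario generator by the tail risk of trading strategies. Its general approximation theorem uses of order $\varepsilon^{-MT}$ sampled price paths for $M$ assets and $T$ dates. We determine how many paths are needed when prices are Brownian and the $T$ dates divide a fixed horizon. The generator must reproduce, within $\varepsilon$, the Expected Shortfall of every strategy whose positions are bounded by one and 1-Lipschitz in past prices. For fixed $M$, a fixed tail level $\alpha\le1/2$, small $\varepsilon$ and $T\ge\varepsilon^{-2}$, the least number of weighted paths is $T\exp(\Theta(\varepsilon^{-2}))$. The same order holds for matching entire profit distributions in Wasserstein distance. By contrast, an independent sample with expected error $\varepsilon$ needs at least $(c/(\varepsilon\log(1/\varepsilon)))^{M(T-1)}$ paths. At fixed accuracy, $O(T)$ paths also suffice for any given Itô market with square-integrable coefficients in a Brownian filtration.

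## 1 Finite scenario sets for dynamic portfolios

A risk engine stores a finite set of price paths and revalues each portfolio along them. The cost of this computation is proportional to the number of paths. Portfolios change more often than the scenario set does, so one set should serve many trading strategies, including dynamic ones.

Cont, Cucuringu, Xu and Zhang [2022] introduced Tail-GAN, a generator trained on the Value-at-Risk and Expected Shortfall (ES) of benchmark strategies. Their Theorem 3.7 gives universal approximation for Hölder continuous risk measures. Its proof replaces the market law by an empirical measure, which is then realised by the gradient of a ReLU network. For Lipschitz risk measures and light tails, that measure has of order $\varepsilon^{-MT}$ atoms. The proof goes through the Wasserstein distance on path space, so one such measure serves all strategies whose profit has a given Lipschitz constant.

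The experiments in that paper use $MT=500$. We ask how far the number of scenarios can be reduced while keeping a guarantee that is uniform over dynamic strategies. The difficulty is that a strategy may recognise from past prices which stored path it is following, and then trade on the future of that path.

### 1.1 Contributions

We consider all strategies whose positions are bounded by one and 1-Lipschitz in the past price path. Their dependence on the date is arbitrary. The number of assets and the tail level $\alpha\le1/2$ are fixed.

**A construction.** In a Brownian market, $Te^{C/\varepsilon^2}$ paths reproduce all these profit distributions within $\varepsilon$. The construction collapses each short stretch of the price path into one jump. The jump date is drawn from a law that preserves conditional means and expected variances exactly.

**A matching lower bound.** For small $\varepsilon$ and $T\ge\varepsilon^{-2}$, at least $Te^{c/\varepsilon^2}$ paths are needed. This holds for arbitrary paths and weights, even if only ES at level $\alpha$ is tested. Thus the costs of trading frequency and of accuracy multiply.

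**A separation from sampling.** In the same market, an empirical measure needs $(c/(\varepsilon\log(1/\varepsilon)))^{M(T-1)}$ paths. For our criterion, the exponent $MT$ is therefore nearly right for sampled scenarios and very far from right for designed ones.

We also obtain an $O(T)$ bound at fixed accuracy for Itô markets with square-integrable coefficients in a Brownian filtration. We do not treat every target law allowed by Cont et al.

### 1.2 Related literature

The closest uniform guarantee is that of Backhoff-Veraguas, Bartl, Beiglböck and Eder [2020, Theorem 1.6]. They control the ES of bounded Lipschitz strategies by an adapted Wasserstein distance, related to the nested distance of Pflug and Pichler [2012]. That distance dominates the Wasserstein distance between the vectors of increments. A Euclidean ball of radius $1/2$ has $N(0,I/T)$-measure at most $e^{-cT}$, so making their distance small requires exponentially many paths.

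In continuous time, He and Yuan [2026b] show that finitely supported laws cannot approach Brownian motion in the strict adapted distance. They work with a relaxed distance instead. Our lower bound quantifies a related obstruction on a finite grid. We know of no earlier upper bound polynomial in $T$ for our criterion.

Functional quantization approximates Brownian paths within $\varepsilon$ in the supremum norm by $\exp(\Theta(\varepsilon^{-2}))$ paths [Dereich and Scheutzow, 2006]. He and Yuan [2026a] treat Itô processes. We use the Brownian result, but closeness of paths does not by itself control trading gains.

Reppen and Soner [2020] showed that sufficiently rich feedback strategies become anticipative on a training sample. Theorem 3.3 is a quantitative version of this effect under a Lipschitz constraint.

Three further ideas are borrowed. Cutting a path at successive exit times is classical; see Leão and Ohashi [2013]. The deletion of blocks in Appendix A.2 is in the spirit of Efron and Stein [1981]. The rank argument in Appendix A.3 is modelled on the mistake bounds of Littlestone [1988].

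### 1.3 Outline

Section 2 defines the accuracy criteria. Section 3 states the results and explains the arguments, and Section 4 concludes. All proofs are in Appendix A.

## 2 Trading strategies and tail risk criteria

### 2.1 Uniform risk errors

A scenario is a path $x=(x_0,\dots,x_T)$ in $\mathbb R^M$ with $x_0=0$, so prices are measured from their initial values. Write $\Delta x_t=x_t-x_{t-1}$ and $\|x\|_t=\max_{s\le t}|x_s|$, where $|\cdot|$ is the Euclidean norm.

Let $\mathcal S_T$ be the set of $\mathbb R^M$-valued strategies $\varphi=(\varphi_1,\dots,\varphi_T)$ such that
$$|\varphi_t(x)|\le1,\qquad |\varphi_t(x)-\varphi_t(y)|\le\|x-y\|_{t-1}.$$
The second condition makes $\varphi$ non-anticipative. Up to scaling, the class includes static portfolios, bounded deterministic rebalancing, and clipped linear trend-following and mean-reversion rules. The profit and loss (PnL) of $\varphi$ is
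$$\Pi^\varphi(x)=\sum_{t=1}^T\varphi_t(x)\cdot\Delta x_t .$$

Fix $\alpha\in(0,1/2]$. Let $\mathrm{ES}_\alpha(Y,\mathbb P)$ be the average of the quantiles of $Y$ over the levels in $(0,\alpha)$. For laws $\mathbb P,\mathbb Q$ with finite first moments, put
$$d_\alpha(\mathbb P,\mathbb Q)=\sup_{\varphi\in\mathcal S_T}\big|\mathrm{ES}_\alpha(\Pi^\varphi,\mathbb P)-\mathrm{ES}_\alpha(\Pi^\varphi,\mathbb Q)\big|,$$
$$d(\mathbb P,\mathbb Q)=\sup_{\varphi\in\mathcal S_T}\mathcal W_1(\Pi^\varphi\#\mathbb P,\Pi^\varphi\#\mathbb Q).$$
Here $\#$ denotes the pushforward and $\mathcal W_1$ the Wasserstein distance of order one. The criterion $d$ controls every risk measure that is Hölder continuous in $\mathcal W_1$. In particular, $d_\alpha\le d/\alpha$.

The *Brownian market* $\mathbb P_T$ is the law of $(B_{t/T})_{0\le t\le T}$, where $B$ is a standard Brownian motion in $\mathbb R^M$. Let $n(\varepsilon,T)$ be the least number of atoms of a law $\mathbb Q$ with $d(\mathbb P_T,\mathbb Q)\le\varepsilon$. Define $n_\alpha(\varepsilon,T)$ in the same way from $d_\alpha$.

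Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $M$ and $\alpha$ and may change from line to line.

### 2.2 Two elementary estimates

One level of ES already controls the size of a PnL.

**Lemma 2.1.** *For all $\mathbb P,\mathbb Q$ as above and $\varphi\in\mathcal S_T$,*
$$\mathbb E_{\mathbb Q}|\Pi^\varphi|\le\frac3\alpha\,\mathbb E_{\mathbb P}|\Pi^\varphi|+3\,d_\alpha(\mathbb P,\mathbb Q).$$

The next lemma is a form of the stability estimate of Backhoff-Veraguas et al. [2020]. Suppose $p=N+A$, with $N$ a martingale and $A$ adapted, both starting at zero. Write $\|p\|_*=\|N_T\|_{L^2}+\|\sum_t|\Delta A_t|\|_{L^2}$.

**Lemma 2.2.** *For two such processes $p,p'$ in a common filtration and $\varphi\in\mathcal S_T$,*
$$\mathbb E|\Pi^\varphi(p)-\Pi^\varphi(p')|\le C(1+\|p\|_*)\|p-p'\|_* .$$

## 3 The size of a tail risk generator

### 3.1 The optimal number of scenarios

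**Theorem 3.1 (Optimal size in the Brownian market).** *There are $c,C,\varepsilon_0>0$, depending only on $M$ and $\alpha$, such that for $0<\varepsilon\le\varepsilon_0$ and $T\ge\varepsilon^{-2}$,*
$$Te^{c/\varepsilon^2}\le n_\alpha(\varepsilon,T)\le Te^{C/\varepsilon^2},\qquad Te^{c/\varepsilon^2}\le n(\varepsilon,T)\le Te^{C/\varepsilon^2}.$$
*The upper bounds hold for every $T\ge1$.*

The upper bounds follow from a statement that also covers hedged claims. Let $\mathcal F_T$ consist of the functions $h+\Pi^\varphi$, where $\varphi\in\mathcal S_T$, $|h|\le1$, and $h$ is 1-Lipschitz for $\|\cdot\|_T$.

**Proposition 3.2 (A sparse martingale generator).** *For all integers $m,T\ge1$ there is a martingale law $\mathbb Q$ with at most $Te^{Cm}$ atoms such that*
$$\sup_{f\in\mathcal F_T}\mathcal W_1(f\#\mathbb P_T,f\#\mathbb Q)\le C/\sqrt m .$$
*Moreover, $\mathbb E_{\mathbb Q}|x_T|^2\le C$, and each atom has at most $Cm$ nonzero increments.*

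The generator first picks a *schedule*, which fixes the dates and sizes of $O(m)$ jumps. It then gives the jumps independent fair signs. Each schedule carries an exact martingale, so recognising the schedule brings a strategy no expected profit. This is why the schedules can be sampled at random even though the paths cannot.

The last assertion of the proposition matters for model validation. When $T$ is much larger than $\varepsilon^{-2}$, the generated prices are constant on almost all dates, yet they pass every test in $\mathcal S_T$ at accuracy $\varepsilon$.

The lower bound uses two kinds of strategy. Suppose the generator has $n$ paths.

1. On a typical date, only few paths can make a move of a given size. We use this to build one Lipschitz strategy that earns a fixed fraction of the squared small moves, up to a small error. Small moves must therefore carry little variance.
2. The remaining moves on that date come from $O((1+n/T)^3)$ paths. A strategy that stops trading near these paths has almost no risk under the generator. It keeps its Brownian risk unless $n/T$ is exponentially large in $\varepsilon^{-2}$.

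The proofs are in Appendices A.2 and A.3.

### 3.2 Sampled scenarios

**Theorem 3.3 (Cost of sampling).** *Let $T\ge2$, and let $\mathbb Q_n$ be the empirical measure of $n$ independent samples from $\mathbb P_T$. For $1\le k<T$,*
$$\mathbb E\,d_\alpha(\mathbb P_T,\mathbb Q_n)\ge c\,\frac kT\,n^{-1/(M(T-k))}.$$
*Consequently, if this expectation is at most $\varepsilon\le e^{-2}$, then*
$$n\ge\Big(\frac{c}{\varepsilon\log(1/\varepsilon)}\Big)^{M(T-1)}.$$

At a fixed small accuracy, sampling needs exponentially many paths in $T$, while the optimum is linear. The proof is in Appendix A.4.

### 3.3 Itô markets and network generators

**Theorem 3.4 (Linear size for Itô markets).** *Let $p_u=\int_0^ub_s\,ds+\int_0^u\sigma_s\,dB_s$, where $B$ is a Brownian motion of any finite dimension. Assume that $b,\sigma$ are progressively measurable in the filtration of $B$ and that $\mathbb E\int_0^1(|b_s|^2+|\sigma_s|^2)\,ds<\infty$. For every $\varepsilon>0$ there is a constant $C(\varepsilon,p)$ such that, for every $T$, some law with at most $C(\varepsilon,p)\,T$ atoms is within $d$-distance $\varepsilon$ of the law of $(p_{t/T})_{t\le T}$.*

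As in Cont et al., let the input noise on $\mathbb R^{MT}$ have a density and a finite second moment. The generator is $\nabla G$, where $G$ is a scalar fully connected feed-forward ReLU network.

**Corollary 3.5 (Network width).** *For a fixed market as in Theorem 3.4 and fixed $\varepsilon$, width $O(T)$ and depth $O(\log 2T)$ suffice for $d$-error $\varepsilon$. In the Brownian market, any network with $d_\alpha$-error at most $1/2$ has more than $T/2$ neurons in its first hidden layer, whatever its depth.*

Both proofs are in Appendix A.5.

## 4 Conclusion

For Brownian prices, small $\varepsilon$ and $T\ge\varepsilon^{-2}$, reproducing the ES of all strategies in $\mathcal S_T$ takes $T\exp(\Theta(\varepsilon^{-2}))$ scenarios. In this market, exponential dependence on $T$ is a cost of sampling paths independently, and it can be avoided by design.

These are approximation results for a known market law, and we have not optimised the dependence on $M$. The factor $e^{c/\varepsilon^2}$ is a lower bound on the number of scenarios, not on the number of neurons in an arbitrary network. We leave open whether the constant in Theorem 3.4 can be chosen uniformly over markets with coefficients bounded by one.

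## A Technical proofs

Besides the inequalities of Doob, Davis, Khintchine and McDiarmid, we use the following results.

**(E1)** If $\zeta_i$ are independent and centred, with total variance $V>0$, then the law of $\sum_i\zeta_i$ is within $\mathcal W_1$-distance $\sum_i\mathbb E|\zeta_i|^3/V$ of $N(0,V)$ [Goldstein, 2010].

**(E2)** Condition $N(0,\sigma^2I)$ on an affine subspace, and then on a convex subset of positive measure in that subspace. Under the resulting law, a linear functional $\zeta$ with coefficient vector $\chi$ is log-concave and has variance at most $\sigma^2|\chi|^2$ [Brascamp and Lieb, 1976]. Log-concavity gives $\mathbb E|\zeta-\mathbb E\zeta|^3\le C(\operatorname{Var}\zeta)^{3/2}$ [Borell, 1974].

**(E3)** For $m\ge1$ there is a set $\Gamma$ of at most $e^{Cm}$ paths such that $\mathbb E\min_{y\in\Gamma}\sup_{u\le1}|B_u-y_u|^2\le C/m$ [Dereich and Scheutzow, 2006, Theorem 1.1, applied to each coordinate].

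**(E4)** For noise as in Section 3.3, every law with $n$ atoms is the image of the noise under $\nabla G$, for some ReLU network $G$ of width $O(n)$ and depth $O(\log 2n)$ [Lu and Lu, 2020].

### A.1 Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* For integrable $Y$, put $a(Y)=\max\{-\mathrm{ES}_\alpha(Y),-\mathrm{ES}_\alpha(-Y)\}$. Then $a(Y)\le\mathbb E|Y|/\alpha$.

The conditional mean of $Y$ on any event of probability at least $\alpha$ lies in $[-a(Y),a(Y)]$. Apply this to the whole space, and to whichever of $\{Y\ge0\}$ and $\{Y\le0\}$ has probability at least $1/2$. This gives $\mathbb E|Y|\le3a(Y)$.

Since $\mathcal S_T=-\mathcal S_T$, the values of $a(\Pi^\varphi)$ under $\mathbb P$ and $\mathbb Q$ differ by at most $d_\alpha(\mathbb P,\mathbb Q)$. ∎

*Proof of Lemma 2.2.* The difference of the two PnLs is
$$\sum_t\varphi_t(p')\cdot\Delta(p-p')_t+\sum_t(\varphi_t(p)-\varphi_t(p'))\cdot\Delta p_t .$$
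The first sum has $L^1$ norm at most $\|p-p'\|_*$. By Davis' inequality, the second has $L^1$ norm at most
$$C\,\mathbb E\Big[\|p-p'\|_T\Big(\big(\textstyle\sum_t|\Delta N_t|^2\big)^{1/2}+\sum_t|\Delta A_t|\Big)\Big].$$
The Cauchy–Schwarz and Doob inequalities finish the proof. ∎

### A.2 Proof of Proposition 3.2

Put $\delta=m^{-1/2}$.

**Step 1: a fine random walk.** Let $L$ be a multiple of $mT$. Holding positions constant between the original dates embeds $\mathcal F_T$ in $\mathcal F_L$. Until Step 6 we work on the grid with $L$ steps.

Redraw each coordinate increment of $B$ on this grid until its modulus is at most $\delta$, and call the resulting walk $U$. Its coordinate increments are independent, with density
$$g(y)\propto e^{-Ly^2/2}\mathbf 1_{\{|y|\le\delta\}}$$
and variance $v\le1/L$. The martingale $U-B$ tends to zero in $L^2$ as $L\to\infty$. Using Lemma 2.2, fix $L$ so large that

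- $\mathbb E\|U-B\|_L^2\le\delta^2$, and $\mathbb E|f(U)-f(B)|\le\delta$ for all $f\in\mathcal F_L$;
- with probability at least $1/3$, a coordinate of $B$ stays in $(-\delta,\delta)$ for $L/m$ steps and has no increment larger than $\delta$ in modulus.

The second requirement can be met because a scalar Brownian motion stays in $(-1,1)$ until time one with probability greater than $0.37$. The same event has probability at least $1/3$ for $U$.

**Step 2: episodes and jump dates.** Divide the dates into $m$ consecutive blocks $I_1,\dots,I_m$ of equal length. Within each block, cut each coordinate of $U$ into consecutive *episodes*. An episode ends when the coordinate first moves by at least $\delta$ from its value at the start of the episode, or when the block ends. The displacement $J_e$ of an episode $e$ satisfies $|J_e|\le2\delta$.

Let $Z_j$ record the endpoints and displacements of the episodes in block $j$, and let $K_j\ge1$ be their number. The $Z_j$ are independent. Given the past, each episode is the last of its coordinate in its block with probability at least $1/3$. Hence $\mathbb EK_j^p\le C_p$ for every $p$. Given $Z=(Z_1,\dots,Z_m)$, the episodes are independent, each conditioned on its own length and displacement.

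Consider one episode, shifted to start at the origin at time zero, with length $\tau$ and displacement $J$. Define
$$\pi_t=\mathbb E[\Delta U_t\mathbf 1_{\{t\le\tau\}}\mid\tau,J]\,/\,J .$$

**Lemma A.1.** *The vector $(\pi_t)_{t\le\tau}$ is a probability vector depending only on $(\tau,|J|)$. If $S$ is drawn from it, then $\mathbb E[J^2\mathbf 1_{\{S=t\}}]=v\,\mathbb P(\tau\ge t)$.*

*Proof.* The entries sum to one, and by symmetry they are even in $J$. To prove that they are nonnegative, take a bounded function $\vartheta\ge0$ and set
$$u_t(x)=\mathbb E[\operatorname{sign}(J)\,\vartheta(\tau,|J|)\mid\tau\ge t,\ U_t=x].$$
This function is odd, and we claim that it is nonnegative for $x\ge0$. This is clear if the episode ends at $(t,x)$. Otherwise it follows by backward induction from
$$u_t(x)=\int_0^\infty\big(g(y-x)-g(y+x)\big)u_{t+1}(y)\,dy .$$

For $t\ge2$, let $\rho$ be the subprobability density of $U_{t-1}$ on $\{\tau\ge t\}$. It is symmetric and unimodal, because this property survives convolution with $g$ and restriction to $(-\delta,\delta)$. Therefore
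$$\mathbb E[\Delta U_t\mathbf 1_{\{t\le\tau\}}\operatorname{sign}(J)\,\vartheta]=\int u_t(x)\int_0^\infty y\,g(y)\big(\rho(x-y)-\rho(x+y)\big)\,dy\,dx\ge0,$$
since the inner integral has the sign of $x$. For $t=1$ the left side is $\mathbb E[U_1u_1(U_1)]\ge0$. As $\vartheta$ is arbitrary, $\pi_t\ge0$.

Finally, orthogonality of martingale increments gives
$$\mathbb E[J^2\pi_t]=\mathbb E[J\,\Delta U_t\mathbf 1_{\{t\le\tau\}}]=v\,\mathbb P(\tau\ge t).\qquad∎$$

Given $Z$, draw such a date $S_e$ independently for each episode. Let $X$ be the path that jumps by $J_e$, in the coordinate of $e$, at date $S_e$, and is otherwise constant. The *schedule* consists of all episode endpoints, all $|J_e|$ and all $S_e$. Reflecting episodes shows that, given the schedule, the signs of the $J_e$ are independent and fair.

Let $Y$ be the path in which each coordinate equals that of $U$ at its latest episode endpoint. Then $Y$ is a function of $Z$, and
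$$\|U-Y\|_L+\|X-Y\|_L\le C\delta .$$
The increments of $Y$ in block $j$ depend only on $Z_j$, and their moduli sum to at most $2\delta K_j$.

**Step 3: estimates for one block.** For deterministic $\chi=(\chi_t)_{t\in I_j}$ with average $\bar\chi$, put
$$|\chi|_j^2=L^{-1}\sum_{t\in I_j}|\chi_t-\bar\chi|^2\le\delta^2\max_t|\chi_t|^2 .$$
Consider the sums $\sum_{I_j}\chi_t\cdot\Delta U_t$ and $\sum_{I_j}\chi_t\cdot\Delta X_t$. By the definition of $\pi$, they have the same conditional mean given $Z_j$. By Lemma A.1, both have second moment $v\sum_t|\chi_t|^2$. Their conditional variances $V_j(\chi)$ and $V'_j(\chi)$ therefore have a common expectation, which we call $\bar V_j(\chi)$. All three quadratic forms are unchanged when a constant vector is added to $\chi$.

We claim that
$$\mathbb E\big[K_j^p\,(V_j+V_j')(\chi)\big]\le C_p|\chi|_j^2,\qquad \bar V_j(\chi)\ge c\,|\chi|_j^2. \tag{1}$$
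It suffices to treat $\chi$ supported on one coordinate, with $\bar\chi=0$.

Both variances are sums over episodes. Given the preceding episodes, the expected contribution of an episode $e$ is at most the conditional expectation of $v\sum_{t\in e}\chi_t^2$. Given the first $i$ episodes, the expectation of $K_j^p$ is at most $C_pi^p$. Let $i(t)\le K_j$ be the index of the episode containing $t$. The first expectation in (1) is then at most $C_pv\sum_t\chi_t^2\,\mathbb E[i(t)^p]$, which proves the first bound.

For the second bound, use the event of probability at least $1/3$ from Step 1. On it the coordinate has a single episode, so the conditional mean is some function $\mu(J)$ of the block displacement. On this event the density of $U$ also dominates the Gaussian density. Under the Gaussian law, $\sum_t\chi_t\Delta B_t$ is $N(0,|\chi|_j^2)$ and is independent of $J$. It lies within $|\chi|_j/10$ of $\mu(J)$ with probability less than $1/12$. Hence $\bar V_j(\chi)\ge|\chi|_j^2/400$.

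Now suppose $|\chi_t|\le1$. Given its length and displacement, an episode of $U$ has a law of the kind described in (E2), with $\sigma^2=1/L$. An episode contributes at most $2\delta$ in modulus to the sum for $X$. So in both sums the centred contribution $\zeta_e$ of an episode satisfies
$$\mathbb E[|\zeta_e|^3\mid Z]\le C\delta\,\mathbb E[\zeta_e^2\mid Z],\qquad\text{and also}\qquad (V_j+V'_j)(\chi)\le5\delta^2K_j. \tag{2}$$

**Step 4: reduction to conditional variances.** Fix $f=h+\Pi^\varphi\in\mathcal F_L$. For $t\in I_j$, let $\psi_t$ be $\varphi_t$ evaluated on the path $Y$ stopped at the start of block $j$. It depends only on $Z_1,\dots,Z_{j-1}$. It differs from $\varphi_t(U)$ and from $\varphi_t(X)$ by at most $C\delta K_j$.

Both $U$ and, given the schedule, $X$ are martingales for which $\psi$ is predictable. Thus
$$\mathbb E\Big(\sum_t(\varphi_t(U)-\psi_t)\cdot\Delta U_t\Big)^2+\mathbb E\Big(\sum_t(\varphi_t(X)-\psi_t)\cdot\Delta X_t\Big)^2\le C\delta^4\sum_j\mathbb EK_j^3\le C\delta^2 .$$
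At a cost $C\delta$ we may therefore replace $f(U)$ and $f(X)$ by
$$h(Y)+\sum_t\psi_t\cdot\Delta U_t\qquad\text{and}\qquad h(Y)+\sum_t\psi_t\cdot\Delta X_t .$$
Given $Z$, these have the same mean, and their variances are $V=\sum_jV_j(\psi)$ and $V'=\sum_jV'_j(\psi)$. By (2) and (E1), each is conditionally within $C\delta$ of the corresponding normal law. Hence
$$\mathcal W_1\big(\operatorname{Law}f(U),\operatorname{Law}f(X)\big)\le C\delta+\mathbb E|\sqrt V-\sqrt{V'}| . \tag{3}$$

**Step 5: comparison of the variances.** We show that the last term in (3) is $O(\delta)$. The variances may be small, so a self-normalised estimate is needed. Put
$$\bar V=\sum_j\bar V_j(\psi),\qquad R=\delta+\Big(\sum_j|\psi|_j^2\Big)^{1/2}.$$
If $|\sqrt V-\sqrt{\bar V}|>\delta$, then $\sqrt V+\sqrt{\bar V}\ge cR$ by (1). So in all cases
$$|\sqrt V-\sqrt{\bar V}|\le\delta+C|V-\bar V|/R,$$
and the same holds for $V'$. It thus suffices to prove
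$$\mathbb E\Big|\sum_jD_j(\psi)/R\Big|\le C\delta \tag{4}$$
for $D_j=V_j-\bar V_j$ and for $D_j=V'_j-\bar V_j$.

In either case, $D_j$ is a quadratic form that depends only on $Z_j$ and has mean zero. For deterministic $\chi,\chi'$ bounded by one, (1), (2) and Cauchy–Schwarz give
$$|D_j(\chi)|\le C\delta^2K_j,\qquad \mathbb E\big[K_j^p|D_j(\chi)-D_j(\chi')|\big]\le C_p|\chi-\chi'|_j\,(|\chi|_j+|\chi'|_j). \tag{5}$$

A superscript $i$ or $ij$ on $\psi$ or $R$ will mean that the increments of $Y$ in those blocks have been set to zero. Deleting block $i$ has the following effects:

- It removes all dependence on $Z_i$, and it leaves $\psi$ unchanged on blocks $1,\dots,i$.
- It changes $\psi$ by at most $2\delta^2K_i$ in each seminorm $|\cdot|_l$.
- It changes $R$ by at most $2\delta K_i$, hence by a factor of at most $3K_i$. In particular, $|1/R-1/R^i|\le6\delta K_i^2/(R^i)^2$.

The same statements hold when another block has already been deleted.

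Set $F_j=D_j(\psi)/R^j$. Integrating over $Z_j$ and using (5), we get
$$\mathbb E\Big|\frac{D_j(\psi)}R-F_j\Big|\le C\delta\,\mathbb E\frac{|\psi|_j^2}{(R^j)^2},\qquad \mathbb EF_j^2\le C\delta^2\,\mathbb E\frac{|\psi|_j^2}{(R^j)^2}. \tag{6}$$

For $i<j$, write $\chi=\psi^{ij}$ and $r=R^{ij}$. Both $F_i$ and $D_i(\chi)/r$ integrate to zero over $Z_i$, and the latter does not depend on $Z_j$. The same is true with $i$ and $j$ exchanged. Consequently,
$$\mathbb EF_iF_j=\mathbb E\big[(F_i-D_i(\chi)/r)(F_j-D_j(\chi)/r)\big].$$
The two factors are bounded in modulus by
$$\frac{6\delta K_j^2|D_i(\chi)|}{r^2}\qquad\text{and}\qquad\frac{3K_i|D_j(\psi)-D_j(\chi)|}r+\frac{6\delta K_i^2|D_j(\chi)|}{r^2},$$
respectively. Integrate first over $Z_j$ and then over $Z_i$, using (5) each time. This gives
$$|\mathbb EF_iF_j|\le C\delta^2\,\mathbb E\Big[\frac{|\chi|_i^2}{r^2}\Big(\frac{\delta(|\chi|_j+\delta^2)}r+\frac{|\chi|_j^2}{r^2}\Big)\Big]. \tag{7}$$

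The integrands on the right of (6) and (7) are independent of the deleted blocks. At the cost of a factor two, we may restrict them to the event that these blocks have at most $C_0$ episodes, for a suitable constant $C_0$. Put $w_l=(|\psi|_l+\delta^2)/R$. On that event the integrands are at most $Cw_j^2$ and $Cw_i^2(\delta w_j+w_j^2)$, respectively.

Since $m\delta^2=1$, we have $\sum_lw_l^2\le1$ and $\delta\sum_lw_l\le1$. Summing (6) and (7) therefore gives
$$\sum_j\mathbb E|D_j(\psi)/R-F_j|\le C\delta,\qquad \mathbb E\Big(\sum_jF_j\Big)^2\le C\delta^2 .$$
This proves (4). Together with (3) and Step 1, it yields
$$\sup_{f\in\mathcal F_T}\mathcal W_1\big(f\#\mathbb P_T,\operatorname{Law}f(X)\big)\le C\delta. \tag{8}$$

**Step 6: selection of schedules.** Restrict all paths to the original $T$ dates. By Chebyshev's inequality, $\sum_jK_j\le C_1m$ outside an event of probability $C\delta^2$. On that event, replace $X$ by the zero path. Since $\mathbb Ef(X)^2\le C$, the bound (8) remains valid.

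Given a schedule $s$, the law $\mathbb Q_s$ of $X$ now has at most $2^{C_1m}$ atoms, each with at most $C_1m$ nonzero increments. Under $\mathbb Q_s$ the increments are independent and centred, with total variance at most $C$.

Take $\Gamma$ from (E3), set its starting values to zero, and add the zero path. Put $\kappa(s)^2=\mathbb E_{\mathbb Q_s}\operatorname{dist}(x,\Gamma)^2$, with distance measured in $\|\cdot\|_T$. Steps 1 and 2 give $\mathbb E\kappa(s)^2\le C\delta^2$.

Given $f=h+\Pi^\varphi$, define $\tilde\varphi_t(x)$ as follows. Evaluate $\varphi_t$ at the point of $\Gamma$ nearest to $x$ in $\|\cdot\|_{t-1}$, breaking ties in a fixed order, and round the value to $\delta\mathbb Z^M$. Define $\tilde h$ in the same way using $\|\cdot\|_T$. Then $\tilde\varphi$ is non-anticipative, and $\tilde f=\tilde h+\Pi^{\tilde\varphi}$ satisfies
$$\mathbb E_{\mathbb Q_s}|f-\tilde f|\le C(\kappa(s)+\delta),\qquad \mathbb E_{\mathbb Q_s}\tilde f^2\le C. \tag{9}$$
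The functions $\tilde f$ form a finite family $\tilde{\mathcal F}$ with
$$\log(2|\tilde{\mathcal F}|)\le CT|\Gamma|\log(2/\delta)\le Te^{Cm}.$$

Draw $N$ independent schedules and let $\mathbb Q=N^{-1}\sum_i\mathbb Q_{s_i}$. Fix $\tilde f$. By (9), the variable $\mathbb Q_s(\tilde f\le u)$ has standard deviation at most $\min(1,C/u^2)$. Integrating over $u$ shows that $\mathcal W_1(\tilde f\#\mathbb Q,\operatorname{Law}\tilde f(X))$ has mean at most $C/\sqrt N$. Changing one schedule changes this distance by at most $C/N$. McDiarmid's inequality then gives
$$\mathbb E\max_{\tilde f}\mathcal W_1\big(\tilde f\#\mathbb Q,\operatorname{Law}\tilde f(X)\big)\le C\sqrt{\log(2|\tilde{\mathcal F}|)/N}.$$
The right side is at most $\delta$ for some $N\le Te^{Cm}$.

Choose schedules for which both this maximum and $N^{-1}\sum_i\kappa(s_i)$ are at most $C\delta$. By (8) and (9), $\mathbb Q$ has the required accuracy. It is a mixture of martingale laws and has at most $N2^{C_1m}$ atoms. ∎

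### A.3 Proof of Theorem 3.1

The upper bounds follow from Proposition 3.2 with $m$ of order $(\alpha\varepsilon)^{-2}$. Since $d_\alpha\le d/\alpha$, it remains to bound $n_\alpha$ from below. By trading and observing only the first asset, we may assume $M=1$.

Let $\mathbb Q$ have $n$ atoms and satisfy $d_\alpha(\mathbb P_T,\mathbb Q)\le\varepsilon\le1$.

**Step 1: moment bounds and typical dates.** If $\varphi\in\mathcal S_T$ and $|\varphi_t|\le r$ for all $t$, then $\mathbb E_{\mathbb P_T}|\Pi^\varphi|\le r$. Lemma 2.1 gives
$$\mathbb E_{\mathbb Q}|\Pi^\varphi|\le C(r+\varepsilon). \tag{10}$$
Average (10) over all deterministic strategies with values $\pm1$. By Khintchine's inequality,
$$\mathbb E_{\mathbb Q}\max_t|\Delta x_t|\le\mathbb E_{\mathbb Q}\Big(\sum_t(\Delta x_t)^2\Big)^{1/2}\le C. \tag{11}$$

Put
$$q_t(x)=\min\{(\Delta x_t)^2,1/4\}\,\mathbf 1_{\{|x_{t-1}|\le1/2\}},\qquad q=\sum_tq_t .$$
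Let $\Phi$ be the convex function with $\Phi(0)=0$ and $\Phi'(u)=\max(-1,\min(u,1))$. For the strategy $\varphi_t=\Phi'(x_{t-1})$, Taylor's formula gives $\Phi(x_T)-\Pi^\varphi(x)\ge q(x)/2$. Since $\Phi(x_T)\le|x_T|$, two applications of (10) give
$$\mathbb E_{\mathbb Q}\,q\le C. \tag{12}$$

Let $H\ge1$ be a constant to be chosen. Until it is chosen, $c$ and $C$ do not depend on it. Let $\mathcal X$ be the set of atoms with $q(x)\le H$, and set
$$\Lambda=8H(1+n/T),\qquad \eta=1/(32\Lambda).$$
Say that an atom *exits* at $t$ if $\|x\|_{t-1}\le1/4$ and $|\Delta x_t|>1/2$. Each atom exits at most once.

Let $\mathcal G$ be the set of dates $t>T/2$ at which $\sum_{x\in\mathcal X}q_t(x)\le\Lambda$ and at most $\Lambda$ atoms exit. Each of these two conditions fails on at most $T/8$ dates. Hence $|\mathcal G|\ge T/4$.

A *small move* is a pair $(x,t)\in\mathcal X\times\mathcal G$ with $\|x\|_{t-1}\le1/4$ and $0<|\Delta x_t|\le\eta$. Let $s(x)$ be the sum of $(\Delta x_t)^2$ over the small moves of $x$.

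**Step 2: a strategy that profits from small moves.**

**Lemma A.2.** *There is $\varphi\in\mathcal S_T$ with $|\varphi_t|\le\eta$ such that, for every $x\in\mathcal X$,*
$$\Pi^\varphi(x)\ge s(x)/64-C\sqrt\eta\,\big(1+\max_t|\Delta x_t|\big).$$

*Proof.* Let $\gamma\le\eta$ be a power of two. A small move has *scale* $\gamma$ if $\gamma\le|\Delta x_t|<2\gamma$. Put
$$a=\gamma/16,\qquad b=\lceil\gamma^{-1/2}\rceil,\qquad \mathcal B_t(x,r)=\{y\in\mathcal X:\|x-y\|_t\le r\}.$$
At each scale $\gamma$ we make three definitions for paths in $\mathcal X$.

- The *rank* of $x$ at $t$ is the largest $j\in\{0,\dots,6\}$ such that $|\mathcal B_t(x,ia)|\ge b^i$ for all $0\le i\le j$.
- Paths $x$ and $y$ *split* at $t$ if $\|x-y\|_{t-1}\le a$ and $|\Delta x_t-\Delta y_t|\ge\gamma$.
- A date $t$ is a *setback* for $x$ if, at $t$, the path $x$ has rank at most $5$ and splits from a path of equal or higher rank.

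*A path making a small move has rank at most $5$ at that date and scale.* Let $(y,t)$ be a small move of scale $\gamma$. Every $z\in\mathcal B_t(y,6a)$ has $|z_{t-1}|\le1/2$ and $|\Delta z_t|\ge\gamma-12a=\gamma/4$. Since $t\in\mathcal G$,
$$|\mathcal B_t(y,6a)|\le16\Lambda\gamma^{-2}<\gamma^{-3}\le b^6 .$$

*A path has at most $6b$ setbacks at scale $\gamma$.* Suppose not. Then some $x$ has setbacks $t_0<\dots<t_b$ at which its rank takes the same value $j\le5$. Let $y_i$ be a path of rank at least $j$ from which $x$ splits at $t_i$. Each $z\in\mathcal B_{t_i}(y_i,ja)$ satisfies
$$\|z-x\|_{t_i-1}\le(j+1)a\le6a,\qquad |z_{t_i}-x_{t_i}|\ge\gamma-6a>6a .$$
So $t_i$ is the first date at which $z$ is more than $6a$ away from $x$. These balls are therefore disjoint. Each has at least $b^j$ elements, and those with $i\ge1$ lie in $\mathcal B_{t_0}(x,(j+1)a)$. That ball thus has at least $b^{j+1}$ elements. The rank of $x$ at $t_0$ is then at least $j+1$, a contradiction.

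*The strategy.* Call a small move $(y,t)$ *leading* if $t$ is not a setback for $y$ at the scale $\gamma(y,t)$ of the move. Define
$$g_t^\pm(x)=\max_{\substack{(y,t)\text{ leading}\\ \pm\Delta y_t>0}}\Big(\frac{\gamma(y,t)}{16}-\|x-y\|_{t-1}\Big)_+,\qquad \varphi_t=\frac{g_t^+-g_t^-}2,$$
where an empty maximum is zero. Then $\varphi\in\mathcal S_T$ and $|\varphi_t|\le\eta$.

Fix $x\in\mathcal X$. At each date, the term $g_t^\pm$ whose sign agrees with $\Delta x_t$ produces a gain, and the other term produces a loss.

At a leading move of $x$, the gain is at least $(\Delta x_t)^2/64$. The other small moves of $x$ occur at setbacks. They contribute at most $\sum_\gamma24b\gamma^2\le C\sqrt\eta$ to $s(x)$.

Suppose the loss at $t$ is nonzero. The corresponding maximum is attained at a leading move $(y,t)$, of some scale $\gamma$, in the direction opposite to $\Delta x_t$. Then $x$ and $y$ split at scale $\gamma$. The path $y$ has rank at most $5$ and has no setback at $t$, so $x$ has strictly lower rank than $y$. Hence $t$ is a setback for $x$ at scale $\gamma$. The loss at $t$ is at most $\gamma|\Delta x_t|$, so the total loss is at most
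$$\sum_\gamma6b\gamma\,\max_t|\Delta x_t|\le C\sqrt\eta\,\max_t|\Delta x_t| .\qquad∎$$

Combining Lemma A.2 with (10) and (11), we obtain
$$\mathbb E_{\mathbb Q}[s\,\mathbf 1_{\mathcal X}]\le C(\varepsilon+\sqrt\eta)\le C(\varepsilon+H^{-1/2}). \tag{13}$$

**Step 3: strategies that avoid the other moves.** For $t\in\mathcal G$, let $\mathcal L_t$ consist of the atoms that exit at $t$, together with those $x\in\mathcal X$ for which $\|x\|_{t-1}\le1/4$ and $|\Delta x_t|>\eta$. Then
$$|\mathcal L_t|\le\Lambda+\Lambda\eta^{-2}\le C\Lambda^3 .$$
Take $r\in[\varepsilon,1/8]$. Put $\beta_t=0$ for $t\notin\mathcal G$, and for $t\in\mathcal G$ put
$$\beta_t(x)=\min\Big\{r,\ \min_{y\in\mathcal L_t}\|x-y\|_{t-1},\ \big(1/4-\|x\|_{t-1}\big)_+\Big\}.$$
With independent fair signs $\theta_t$, the strategy $\varphi^\theta_t=\theta_t\beta_t$ belongs to $\mathcal S_T$.

For an atom $x$, the sum $\sum_t\beta_t(x)^2(\Delta x_t)^2$ is at most $r^2s(x)$ if $x\in\mathcal X$, and at most $r^2q(x)$ otherwise. By (12), $\mathbb E_{\mathbb Q}[\sqrt q\,\mathbf 1_{\{q>H\}}]\le CH^{-1/2}$. With (13), this gives
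$$\mathbb E_\theta\mathbb E_{\mathbb Q}|\Pi^{\varphi^\theta}|\le Cr(\sqrt\varepsilon+H^{-1/4}). \tag{14}$$

We next bound the Brownian measure of a ball. For $t>T/2$ and any path $y$,
$$\mathbb P_T(\|x-y\|_{t-1}<r)\le e^{-c_1/r^2}, \tag{15}$$
where $c_1>0$ is absolute. Indeed $r^2T\ge1$, so the dates before $t$ contain at least $1/(16r^2)$ disjoint windows of $\lceil r^2T\rceil$ steps. The increments over these windows are independent and have standard deviation at least $r$. Each must fall in a prescribed interval of length $4r$, which has probability less than $0.96$.

Let $2p_0=\mathbb P(\sup_{u\le1}|B_u|\le1/8)>0$. Suppose that
$$|\mathcal L_t|\,e^{-c_1/r^2}\le p_0\qquad\text{for all }t\in\mathcal G. \tag{16}$$
Then (15) gives $\mathbb P_T(\beta_t=r)\ge p_0$ for $t\in\mathcal G$. By the Khintchine and Cauchy–Schwarz inequalities,
$$\mathbb E_\theta\mathbb E_{\mathbb P_T}|\Pi^{\varphi^\theta}|\ge cT^{-1/2}\sum_{t\in\mathcal G}\mathbb E_{\mathbb P_T}\beta_t\;\mathbb E_{\mathbb P_T}|\Delta x_t|\ge cr .$$
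Lemma 2.1, with the two laws exchanged, and (14) now imply
$$cr\le Cr(\sqrt\varepsilon+H^{-1/4})+C\varepsilon .$$

Choose $H$ large and $r=A\varepsilon$ with $A$ a large constant, and then choose $\varepsilon_0$ small. The last inequality is then false, so (16) fails. Hence $C\Lambda^3\ge p_0\,e^{c_1/(A\varepsilon)^2}$. Recall that $\Lambda=8H(1+n/T)$. After decreasing $\varepsilon_0$ once more, we conclude that $n\ge Te^{c/\varepsilon^2}$. ∎

### A.4 Proof of Theorem 3.3

Let $\eta\in(0,1/2]$ be a constant to be chosen, and define $r<1$ by
$$n(2r\sqrt T)^{M(T-k)}=\eta .$$
Given the past, each coordinate of $x_t$ has density at most $\sqrt{T/(2\pi)}$. So any ball of radius $2r$ for $\|\cdot\|_{T-k}$ has $\mathbb P_T$-measure at most $\eta/n$.

Call a sample $x^i$ *isolated* if no other sample lies in the ball of radius $2r$ around it. This event has probability at least $1/2$ and is independent of the last $k$ increments. Consider the strategy that trades only the first asset, only at dates $t>T-k$, with position
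$$\varphi_t(x)=\sum_{i\text{ isolated}}\operatorname{sign}(\Delta x^i_{t,1})\,\big(r-\|x-x^i\|_{T-k}\big)_+ .$$
The centres are more than $2r$ apart, so $\varphi\in\mathcal S_T$. Averaging over the sample, we get
$$\mathbb E\,\mathbb E_{\mathbb Q_n}\Pi^\varphi\ge rk/\sqrt{2\pi T}.$$
Under $\mathbb P_T$ the position is nonzero with probability at most $\eta$. Hence $\mathbb E_{\mathbb P_T}|\Pi^\varphi|\le r\sqrt{\eta k/T}$ for every sample. For $\eta$ small enough in terms of $\alpha$, Lemma 2.1 gives
$$\mathbb E\,d_\alpha(\mathbb P_T,\mathbb Q_n)\ge c\,\frac{rk}{\sqrt T}\ge c\,\frac kT\,n^{-1/(M(T-k))}.$$

For the second assertion, put $\ell=\log(1/\varepsilon)\ge2$ and $k=\lceil T/\ell\rceil<T$. Then $n\ge y^{M(T-k)}$, where $y=c/(\ell\varepsilon)$ and we may assume $1\le y\le1/\varepsilon$. Now $T-k\ge(T-1)(1-2/\ell)$ and $y^{1-2/\ell}\ge e^{-2}y$, which gives the claim. ∎

### A.5 Proofs of Theorem 3.4 and Corollary 3.5

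*Proof of Theorem 3.4.*

**Step 1: elementary coefficients.** Approximate $(b,\sigma)$ in $L^2(ds\otimes d\mathbb P)$ by coefficients $(b',\sigma')$ of the following form. For some $k$, on each interval $((i-1)/k,i/k]$ they are bounded Lipschitz functions of $B_{1/k},\dots,B_{(i-1)/k}$. Such processes are dense among square-integrable progressive processes. By Lemma 2.2, we can arrange that the resulting price $p'$ is within $d$-distance $\varepsilon/2$ of $p$ on every grid.

It suffices to approximate $p'$ on the grid with $kT$ steps, since $\mathcal S_T$ embeds in $\mathcal S_{kT}$. On this grid $p'=F(B)$, where
$$\Delta F_t(x)=\sigma'_t(x)\Delta x_t+b'_t(x)/(kT).$$
The coefficients change at most $k$ times. Hence, on paths bounded by $A$, the map $F$ is Lipschitz for each $\|\cdot\|_t$, with a constant independent of $t$ and $T$.

**Step 2: reduction to Proposition 3.2.** Let $x^A$ be the path obtained by projecting each $x_t$ onto the ball of radius $A$. For $\varphi\in\mathcal S_{kT}$, define
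$$\psi_t(x)=\sigma'_t(x)^\top\varphi_t(F(x^A)),\qquad h(x)=\frac1{kT}\sum_t\varphi_t(F(x^A))\cdot b'_t(x).$$
Then $\Pi^\varphi\circ F=h+\Pi^\psi$ on paths bounded by $A$. Moreover, $(h+\Pi^\psi)/\lambda\in\mathcal F_{kT}$, in the dimension of $B$, for some $\lambda$ independent of $T$ and $\varphi$.

Consider any martingale law with terminal second moment at most $C$. Under it, both $\Pi^\varphi\circ F$ and $h+\Pi^\psi$ are bounded in $L^2$, uniformly in $A$, $T$ and $\varphi$. By Doob's inequality, they differ with probability $O(A^{-2})$. They therefore differ by $O(1/A)$ in $L^1$.

Fix $A$ so that this difference is at most $\varepsilon/8$. Take $\mathbb Q$ from Proposition 3.2 with accuracy $\varepsilon/(4\lambda)$. Then $F\#\mathbb Q$ is within $\varepsilon/2$ of the law of $p'$, and it has at most $C(\varepsilon,p)\,T$ atoms. ∎

*Proof of Corollary 3.5.* The first assertion follows from Theorem 3.4 and (E4).

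For the second, suppose that the first hidden layer has $N\le T/2$ neurons. Then $\nabla G$ takes its values in the row space of the first weight matrix, which has dimension at most $N$. Consider the vectors $\theta\in[-1,1]^T$ such that $\sum_t\theta_t\Delta x_{t,1}=0$ for all $x$ in that space. They form a nonempty polytope, and any vertex has at least $T-N$ coordinates equal to $\pm1$.

Such a vertex is a deterministic strategy with zero PnL under the generator. Under $\mathbb P_T$, its PnL is centred normal with variance at least $1/2$. Since $\alpha\le1/2$, its ES is at most $-1/\sqrt\pi<-1/2$. ∎
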